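# The Price of Unbalanced Communities for Strong Consistency of Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic block model with $n$ nodes, $K$ communities and minimal expected degree $\mu$, whose population Laplacian has rank $K$ and smallest nonzero eigenvalue $\sigma$ in modulus. For fixed $K$ and balanced communities, Su, Wang and Zhang proved that K-means on the leading eigenvectors of the normalized Laplacian labels every node correctly once $\mu\sigma^4/\log n$ is large. We determine what is needed when the community sizes are arbitrary. For fixed $K\ge4$, a degree of order $\sigma^{-(K-1)}\log n/\log(1+1/\sigma)$ suffices. An explicit model shows that this order is necessary in the worst case, for $\sigma$ between $n^{-1/(3K)}$ and a small constant. Hence their condition remains sufficient without balance if and only if $K\le5$. With $O(\log n)$ communities, the same model defeats spectral clustering although $\sigma$ is bounded below and $\mu\ge n^{1/3-\delta}$, and the exponent $1/3$ is best possible in this regime. For fixed $K$, one truncated refinement step lowers the requirement to order $\sigma^{-2}\log n$.

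## 1 Introduction

The stochastic block model (SBM) of Holland et al. (1983) is the usual testing ground for community detection. Spectral clustering estimates its communities by applying K-means to the rows of a few eigenvectors. Rohe et al. (2011), Lei and Rinaldo (2015) and Joseph and Yu (2016) give conditions under which the fraction of mislabelled nodes vanishes.

Strong consistency asks that no node be mislabelled. Su, Wang and Zhang (2020), henceforth SWZ, prove it for the normalized Laplacian and its regularized versions, with no refinement step. Let $\mu$ be the minimal expected degree, and let $\sigma$ be the smallest modulus of the $K$ nonzero eigenvalues of the population Laplacian. SWZ assume that all communities have comparable sizes. For fixed $K$ their condition then reads
$$\mu\sigma^4\ge C\log n .\tag{1.1}$$
For two equal communities the information-theoretic limit has order $\mu\sigma^2\asymp\log n$ (Abbe et al., 2016). Spectral methods attain it with the exact constant (Abbe et al., 2020; Deng et al., 2021). One might therefore hope both to lower the exponent in (1.1) to 2 and to drop the balance assumption.

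We show that, for $K\ge4$, the two improvements are incompatible. For fixed $K$ and arbitrary community sizes, spectral clustering is strongly consistent if
$$\mu\ge C_K\frac{\log n}{\sigma^2}\quad(K\le3),\qquad\quad \mu\ge C_K\frac{\log n}{\sigma^{K-1}\log(1+1/\sigma)}\quad(K\ge4).\tag{1.2}$$
In particular, degrees of order $\log n$ suffice for any sizes when $\sigma$ is bounded below. The second condition is sharp in the worst case, up to its constant, for $\sigma$ between $n^{-1/(3K)}$ and a small constant.

The example has two large communities and a chain of $K-2$ ever smaller ones, and all expected degrees are equal. The linear statistic that separates the two large communities gives each link of the chain about $1/\sigma$ times the weight of the previous link. A few stray edges to the smallest community can then outweigh all the other edges of a node.

Besides SWZ, the closest work is that of Liu et al. (2026), who prove strong consistency with unbalanced communities. They use the adjacency matrix, row normalization and farthest-first traversal, and they allow degree correction. Our results differ from theirs, and from the rest of the literature known to us, in three respects.

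First, (1.2) does not involve the community sizes, whereas the requirement in their Corollary 2 grows as a power of $n_{\max}/n_{\min}$. Lei (2019) improves the dependence on $K$ in balanced models. Mukherjee et al. (2023) recover the large communities in the presence of small ones, but not the small ones.

Second, we give a matching lower bound. Zhang (2024) finds the exponential error rate of adjacency-based spectral clustering in models with two edge probabilities. Bhaskara et al. (2024) show that normalized spectral bisection can fail when edge probabilities vary inside the two communities. In our example the model and $K$ are correctly specified, and $\mu\sigma^2/\log n$ may diverge. Nevertheless a fraction of order $1/(\mu\sigma^2)$ of the nodes can be mislabelled.

Third, we show that the rounding step matters. SWZ also study a modified K-means with unsquared distances, for which they obtain a better dependence on $K$. Without balance it fails even on two disconnected communities. On the other hand, one truncated refinement step succeeds for all sizes when $\mu\sigma^2\ge CK^6\log n$.

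Section 2 states the upper and lower bounds. Section 3 treats the modified K-means and the refinement. Section 4 explains the proofs and Section 5 concludes. Complete proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. The vector of ones is $\iota$, and $e_k$ is a coordinate vector. The constants $C,c>0$ and those in $O(\cdot)$ are absolute and may change from line to line. The absolute constants $C_0,\dots,C_3$ are fixed, while $C_K$ and $c_K$ depend only on $K$.

## 2 Strong consistency without balance

### 2.1 Basic setup

The nodes form communities $\mathcal C_1,\dots,\mathcal C_K$, where $K\ge2$. These have sizes $n_k\ge1$ and indicator vectors $\mathbf 1_k$, and we put $Z=(\mathbf 1_1,\dots,\mathbf 1_K)$. For a symmetric $B\in[0,1]^{K\times K}$, let $P=ZBZ^T$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli$(P_{ij})$ variables. All parameters may depend on $n$.

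Fix a nonrandom regularizer $\tau\in[0,n]$, where $\tau=0$ gives the unregularized method. Adding $\tau/n$ to every entry of $A$, $P$ and $B$ gives $A_\tau$, $P_\tau$ and $B^\tau$. Let $\hat d_i$ and $d_i$ be the row sums of $A_\tau$ and $P_\tau$, and let $D$ and $\mathcal D$ be the corresponding diagonal matrices. Define
$$L=D^{-1/2}A_\tau D^{-1/2},\qquad \mathcal L=\mathcal D^{-1/2}P_\tau\mathcal D^{-1/2},\qquad \mu=\min_i d_i .$$

Let $\hat U$ contain orthonormal eigenvectors of $L$ for its $K$ eigenvalues of largest modulus, and let $\hat u_i^T$ be its rows. *Spectral clustering* returns a partition of the nodes into at most $K$ parts that minimizes the sum of squared distances from each $\hat u_i$ to the mean of its part.

**Assumption 1.** $B^\tau$ has rank $K$.

Let $d_{(k)}$ be the value of $d_i$ on $\mathcal C_k$, and put
$$v_k=n_kd_{(k)},\qquad T_{kl}=B^\tau_{kl}\,n_l/d_{(k)} .$$
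The matrix $T$ is stochastic and satisfies $v_kT_{kl}=v_lT_{lk}$. Its eigenvalues $\sigma_1,\dots,\sigma_K$ are the nonzero eigenvalues of $\mathcal L$. We order them so that $1=\sigma_1\ge|\sigma_2|\ge\dots\ge|\sigma_K|=\sigma>0$.

The projection onto the range of $\mathcal L$ is $H=\sum_k\mathbf 1_k\mathbf 1_k^T/n_k$. Its sample version is $\hat H=\hat U\hat U^T$.

### 2.2 Uniform bound for the estimated projection

Define
$$\kappa=\min\Big\{\frac1{|\sigma_1\cdots\sigma_K|},\ \frac1\sigma\Big(\frac{n_{\max}}{n_{\min}}\Big)^{1/2}\Big\},\qquad I_n=\frac\mu\kappa\log(1+\kappa\sigma^2).\tag{2.1}$$

**Assumption 2.** $I_n\ge C_0K^6\log n$, where $C_0$ is a sufficiently large absolute constant.

We make three comments. First, $I_n$ decreases in $\kappa$ and is at most $\mu\sigma^2$. Second, $\sigma^{-1}\le\kappa\le\sigma^{-(K-1)}$ whatever the community sizes. Third, if $n_{\max}/n_{\min}$ is bounded, then $I_n\asymp\mu\sigma^2$. We have not optimized the power of $K$.

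Put $\omega_{kl}=\max\{1,(n_l/n_k)^{1/2}\}$.

**Theorem 2.1.** *Under Assumptions 1 and 2, with probability at least $1-n^{-2}$,*
$$\|\hat H-H\|\le\frac1{20}\quad\text{and}\quad\big|[(\hat H-H)\mathbf 1_l]_i\big|\le\frac{\omega_{kl}}{20}\ \text{ for all }k,l\text{ and }i\in\mathcal C_k .\tag{2.2}$$

### 2.3 Strong consistency of the K-means algorithm

The bound (2.2) allows a row of $\hat U$ to move farther than the distance between two large communities, provided that it moves toward a small one. The next lemma shows that K-means tolerates such errors.

**Lemma 2.1.** *If (2.2) holds, then the true partition is the unique minimizer of the K-means objective.*

The proof also shows that the semidefinite relaxation of Peng and Wei (2007) has $H$ as its unique solution. Li et al. (2020) give related sufficient conditions for that relaxation. Theorem 2.1 and Lemma 2.1 immediately yield our upper bound.

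**Theorem 2.2.** *Under Assumptions 1 and 2, spectral clustering returns the true partition with probability at least $1-n^{-2}$.*

The failure probabilities are summable. Hence recovery holds almost surely for all large $n$, which is the form of strong consistency used by SWZ.

### 2.4 A matching lower bound

**Example 2.1 (the chain model).** Let $K\ge4$. Choose $s_2,\dots,s_K\in[s,1/20]$ with $s_2=s_K=s>0$, and put $\kappa_*=(s_2\cdots s_K)^{-1}$. Take community sizes with
$$n_1=n_2,\qquad \frac{s_ks_{k+1}}{50}\le\frac{n_{k+1}}{n_k}\le\frac{s_ks_{k+1}}{25}\quad(2\le k<K).$$
Let $T_0$ be the tridiagonal stochastic matrix whose off-diagonal entries are
$$T_0(2,1)=\frac{1-s}2,\qquad T_0(k,k-1)=1-s_k\ \ (k\ge3),\qquad T_0(k,k+1)=\frac{n_{k+1}}{n_k}\,T_0(k+1,k).$$
For a degree $1\le d\le n_K$, set
$$B_{kl}=\frac d2\Big(\frac{T_0(k,l)}{n_l}+\frac1n\Big).$$
This matrix is symmetric with entries in $[0,1]$, and every row of $P$ sums to $d$. Half of the edges follow the chain and half are uniform noise. The sizes satisfy
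$$2n_1\le n\le3n_1,\qquad 25^{K-2}(s\kappa_*)^2\le n_1/n_K\le50^{K-2}(s\kappa_*)^2 .\tag{2.3}$$
The model exists whenever $n\ge C^K(s\kappa_*)^2d$. To see this, round real sizes with ratios $s_ks_{k+1}/35$, choosing the parity of $n_3$ so that $n_1=n_2$ is an integer.

**Lemma 2.2.** *In the chain model with $0\le\tau\le d$, we have $\mu=d+\tau$ and $s/8\le\sigma\le s$. Both terms in the minimum defining $\kappa$ lie in $[\kappa_*,8^K\kappa_*]$. Moreover, $f=[T^{-1}(e_1-e_2)]_K$ satisfies $|f|\ge2^{-K}\kappa_*$.*

**Assumption 3.** The graphs come from a sequence of chain models with $n\to\infty$, $0\le\tau\le d$ and $ds^2\ge C_1^K\log n$, where $C_1$ is a sufficiently large absolute constant.

This assumption makes the signal strong. In particular, Theorem 3.2 below shows that exact recovery is then possible in polynomial time.

Call a partition into at most $K$ parts *stable* if each $\hat u_i$ is at least as close to the mean of its own part as to the mean of any other part. Every K-means minimizer is stable, and so is every fixed point of Lloyd's algorithm. Mislabelled nodes are counted under the best matching of labels.

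**Theorem 2.3.** *Under Assumption 3, each of the following holds with probability tending to one.*

1. *If $I_n\le C_1^{-K}\log n$, then the true partition is not stable, so spectral clustering does not return it.*
2. *If $d\le2^{-K-4}\kappa_*$, then every stable partition mislabels at least $dn_K/(600K)$ nodes.*

For fixed $K$, part 1 matches Theorem 2.2 up to a constant factor. If also $s_k=s$ for all $k$ and $d=2^{-K-4}\kappa_*$, the count in part 2 has order $n/(\mu\sigma^2)$.

**Corollary 2.1.** *Let $K$ be fixed.*

1. *Assumption 1 and (1.2) imply the conclusion of Theorem 2.2, for arbitrary community sizes.*
2. *If $K\ge4$, there is $c_K>0$ with the following property. For every sequence $s$ with $n^{-1/(3K)}\le s\le c_K$, there are chain models with*
$$\frac s8\le\sigma\le s,\qquad \mu\ge c_K\frac{\log n}{\sigma^{K-1}\log(1+1/\sigma)},$$
*on which spectral clustering fails with probability tending to one, for any choice of $\tau\in[0,d]$.*

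*Consequently, (1.1) with a constant depending only on $K$ is sufficient for all community sizes if and only if $K\le5$.*

When $K$ grows, even a constant $\sigma$ and polynomial degrees are not enough.

**Corollary 2.2.**

1. *Assumption 1 and $\mu^{3/2}\sigma^2\ge CK^6n^{1/2}\log n$ imply the conclusion of Theorem 2.2. In particular, for any fixed $\delta>0$, $\mu\ge n^{1/3+\delta}$ suffices for large $n$ if $K=n^{o(1)}$ and $\sigma$ is bounded below.*
2. *For every $\delta\in(0,1/3)$ there are chain models with $K=O_\delta(\log n)$, $\sigma$ bounded below and $\mu\ge n^{1/3-\delta}$, on which spectral clustering mislabels at least $n^{2/3}$ nodes with probability tending to one. This holds for any choice of $\tau\in[0,d]$.*

## 3 Extensions

### 3.1 The modified K-means algorithm

The modified algorithm of SWZ minimizes $\sum_i\min_l\|\hat u_i-\alpha_l\|$ over centers $\alpha_1,\dots,\alpha_K$, and assigns each node to a nearest center. Del Pia and Ma (2021) observe, for points drawn from balls, that this objective can fail when cluster sizes are very unequal. In the Laplacian embedding, this effect separates it from ordinary K-means.

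**Theorem 3.1.** *Let $K=2$, $\tau=0$ and $B=\operatorname{diag}(d/n_1,d/n_2)$, so that $\mu=d$ and $\sigma=1$. Suppose that $C\log n\le d\le n_2\le cn/d$, with $C$ sufficiently large and $c$ sufficiently small. With probability tending to one, K-means returns the true partition and no minimizer of the modified objective does.*

### 3.2 A truncated refinement step

The failure in Theorem 2.3 is caused by very large weights on a few edges, so it is natural to truncate them. We use the leave-one-out refinement scheme of Gao et al. (2017) with a different score. For each node $i$, do the following.

1. Delete row and column $i$ of $A_\tau$. Let $\hat d_j'$ be the remaining degrees and $\mu'$ their minimum. Let $L'$ be the normalized Laplacian of the remaining matrix, padded with a zero row and column.
2. Let $(U',\Sigma')$ be the $K$ leading eigenpairs of $L'$, and let $\sigma'$ be the smallest modulus in $\Sigma'$. Cluster the rows of $U'$ into $K$ nonempty parts $\hat{\mathcal C}_l$ by a constant-factor approximation to K-means, such as that of Kanungo et al. (2004).
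3. For each $l$, put $w_j=(\hat d'_j)^{-1/2}[U'\Sigma'^{-1}U'^T\mathbf 1_{\hat{\mathcal C}_l}]_j$ for $j\ne i$. Let $\tilde w_j$ be $w_j$ clipped to $[-h,h]$, where $h=C_2/(\sigma'^2\mu'^{1/2})$. Compute
$$Y_l=\hat d_i^{-1/2}\sum_{j\ne i}[A_\tau]_{ij}\,\tilde w_j .$$
4. Let $\mathcal S_i$ be the part $\hat{\mathcal C}_l$ that maximizes $(2Y_l-1)/|\hat{\mathcal C}_l|$.

Finally, place $i$ and $j$ together when $|\mathcal S_i\cap\mathcal S_j|>\frac12\max(|\mathcal S_i|,|\mathcal S_j|)$.

**Theorem 3.2.** *For a suitable absolute constant $C_2$, if Assumption 1 holds and $\mu\sigma^2\ge C_0K^6\log n$, then this procedure returns the true partition with probability at least $1-n^{-2}$, for arbitrary community sizes.*

## 4 Proof strategy

This section is an informal guide to the appendices.

**The linear term.** If all expected degrees equal $\mu$, then to first order
$$[(\hat H-H)\mathbf 1_l]_i\approx\frac1\mu\sum_m[T^{-1}]_{ml}\sum_{j\in\mathcal C_m}(A_{ij}-P_{ij}).$$
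For $i\in\mathcal C_k$, the variance of this sum is at most $\omega_{kl}^2/(\mu\sigma^2)$. A single edge can contribute as much as $\kappa/\mu$. Bennett's inequality combines these two scales into $I_n$.

**Upper bound.** The minors of a stochastic matrix are at most one in modulus, so the entries of $T^{-1}$ are at most $1/|\det T|$. Bounds of this type for contractions are classical; see Schäffer (1970). We need such a bound for the sample eigenspace.

We write $\hat H-H$ as a contour integral, as in Lei (2019), and split the resolvent into a noise part and a $K\times K$ system. The noise part is bounded entrywise by induction over vertex subsets, which needs no incoherence. This iterates the leave-one-out idea used by Abbe et al. (2020) and SWZ. Cramer's rule then applies to the $K\times K$ system.

**Lower bound.** In the chain model, the corner entries of $T^{-1}$ attain the determinant bound up to a factor depending only on $K$. We condition a node of a large community on having about $d/\kappa_*$ neighbors in $\mathcal C_K$. The same expansion then places it on the wrong side of the boundary between the two large communities.

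## 5 Conclusion

For a fixed number of communities, spectral clustering with ordinary K-means does not need balanced sizes. The price in the worst case is that the exponent of $1/\sigma$ in the degree requirement rises from $2$ to $K-1$ when $K\ge4$. A truncated refinement step avoids this price.

Our upper and lower bounds differ by factors that depend on $K$, polynomial in one and exponential in the other. The lower bound concerns a particular family of models and regularizers no larger than the degree. We have not treated degree-corrected models.

## Appendix A. Proofs of the results in Section 2

We use the quantities $\gamma,r,\varepsilon,\Gamma,\Omega,\Delta$ and the two lemmas of Appendix C. That appendix does not depend on Appendices A or B.

**Proof of Theorem 2.1.** Since $I_n\le\mu\sigma^2$, a large $C_0$ makes $K^2\varepsilon$ as small as we wish. Thus (C.1) holds, and (C.2) gives the first bound in (2.2).

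Fix $l$, a node $i\in\mathcal C_k$ and $z\in\Gamma$, and write $\omega=\omega_{kl}$. On the event of Lemma C.2,
$$|a_m|\le\bar a_m:=C\min\Big\{\frac{\sigma}{|\det T|\,d_{(l)}^{1/2}},\ \Big(\frac{n_l}{v_m}\Big)^{1/2}\Big\}.$$
By (C.9), $|\Delta_i(z)|$ is at most $C\varepsilon\omega$ plus $K+1$ terms of the form $\hat d_i^{1/2}|x_i-\varphi_i|$, in the notation of Lemma C.1. Here $\varphi$ runs over $\varphi^0$ and the nonrandom vectors $\bar a_m\mathbf 1_m$. Since $\sigma\kappa\ge1$, each of these vectors satisfies
$$\|\varphi\|_\infty\le C\sigma\kappa\mu^{-1/2},\qquad\|\varphi\|_{\mathcal D}\le Cn_l^{1/2}.$$
Each is constant on $\mathcal C_k$, so $d_i^{1/2}|\varphi_i|\le C\omega$. Hence (C.6) gives
$$\hat d_i^{1/2}|x_i-\varphi_i|\le C\varepsilon\omega+\frac{C(|S_i|+Q_i)}{r\mu^{1/2}} .$$

Condition on $x^{(i)}$. By (C.5) and (C.4), the summands of $S_i$ are bounded by $h=C\omega\sigma\kappa\mu^{-1/2}$, and their total variance is at most $\nu=C\omega^2$. The same is true of
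$$S_i'=\sum_{j\ne i}\pm W_{ij}\big(|\varphi_j|+|x_j^{(i)}|\big),$$
where the signs are independent and uniform. The Paley–Zygmund inequality for the signs gives $\mathbb P(Q_i>2u)\le6\,\mathbb P(|S_i'|>u)$.

Take $u=\eta\omega r\mu^{1/2}/K$, where $\eta$ is a small absolute constant. Apply Bennett's inequality to $S_i'$ and to the real and imaginary parts of $S_i$. This gives
$$\mathbb P(|S_i|+Q_i>4u)\le C\exp\Big\{-\frac{c\eta\mu}{K^2\kappa}\log\Big(1+\frac{c\eta\kappa\sigma^2}{K^2}\Big)\Big\}\le Ce^{-c\eta^2I_n/K^4}\le n^{-9}.$$
The second step uses $\log(1+ab)\ge a\log(1+b)$ for $0\le a\le1$ and $b\ge0$. The third uses Assumption 2.

Choose $\eta$ small and then $C_0$ large. Outside an event of probability $2n^{-7}$, we get $|\Delta_i(z)|\le C(K\varepsilon+\eta)\omega\le\omega/40$. Now average over $z$ using (C.3). By the remark after (C.3) and Markov's inequality, the probability that $\Omega$ holds and the exceptional $z$ contribute more than $1/40$ is $O(n^{-6})$. A union bound over $i$ and $l$ finishes the proof. ∎

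**Proof of Lemma 2.1.** Let $\Pi$ be the projection onto the span of the indicators of a partition into at most $K$ parts. Its K-means cost is $\|\hat U-\Pi\hat U\|_F^2=K-\langle\hat H,\Pi\rangle$. We use only that $\Pi$ is positive semidefinite and entrywise nonnegative, with $\Pi\iota=\iota$ and $\operatorname{tr}\Pi\le K$.

Put $m_{kl}=\mathbf 1_k^T\Pi\mathbf 1_l$, $H^\perp=I-H$ and
$$\delta=\langle H,H-\Pi\rangle=\sum_{k\ne l}m_{kl}/n_k .$$
Then $0\le\operatorname{tr}(H^\perp\Pi H^\perp)\le\delta$. If $\delta=0$, then $\Pi=H\Pi H$ and $m_{kl}=0$ for $k\ne l$, so $\Pi=H$.

Let $E=\hat H-H$ and $F=2EH-HEH$. By symmetry,
$$\langle E,\Pi-H\rangle=\langle E,H^\perp\Pi H^\perp\rangle+\langle F,\Pi-H\rangle .$$
The first term is at most $\delta/20$. For $i\in\mathcal C_k$, the entries $F_{ij}$ with $j\in\mathcal C_l$ have a common value $F_{i(l)}$. By (2.2) and $\omega_{kl}\le1+n_l/n_k$, this value satisfies $|F_{i(l)}|\le\frac3{20}(n_k^{-1}+n_l^{-1})$. Since the rows of $\Pi$ sum to one,
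$$\langle F,\Pi-H\rangle=\sum_k\sum_{i\in\mathcal C_k}\sum_{l\ne k}[\Pi\mathbf 1_l]_i\,(F_{i(l)}-F_{i(k)})\le\frac3{20}\sum_{k\ne l}m_{kl}\Big(\frac3{n_k}+\frac1{n_l}\Big)=\frac{12}{20}\,\delta .$$
Therefore $\langle\hat H,H-\Pi\rangle\ge7\delta/20$, which is positive unless $\Pi=H$. ∎

**Proof of Lemma 2.2.** The matrix $G_{kl}=T_0(k,l)(n_k/n_l)^{1/2}$ is symmetric and similar to $T_0$. Compare it with
$$G_*=\frac12\begin{pmatrix}1+s&1-s\\1-s&1+s\end{pmatrix}\oplus\operatorname{diag}(s_3,\dots,s_K).$$
This matrix has eigenvalues $1,s_2,\dots,s_K$, and $G_*\succeq\operatorname{diag}(s,s_2,\dots,s_K)$.

The nonzero entries of $G-G_*$ are at $(k,k)$, $(k,k+1)$ and $(k+1,k)$ for $2\le k<K$. The diagonal ones are at most $s_k/25$ in modulus, and the others are at most $(s_ks_{k+1})^{1/2}/5$. Thus
$$|x^T(G-G_*)x|\le\Big(\frac1{25}+\frac25\Big)\sum_{k\ge2}s_kx_k^2\le\frac12\,x^TG_*x .$$
So the ordered eigenvalues of $T_0$ lie between $1/2$ and $3/2$ times those of $G_*$.

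With $\pi_l=n_l/n$ and $\theta=d/(2\mu)\in[1/4,1/2]$, we have $T=\theta T_0+(1-\theta)\iota\pi^T$. Hence $T=\theta T_0$ on the invariant subspace $\{x:\pi^Tx=0\}$. It follows that $\sigma_2,\dots,\sigma_K$ lie between $1/8$ and $3/4$ times the ordered $s_k$. Together with (2.3), this proves the claims about $\sigma$ and $\kappa$.

Since $T_0$ is tridiagonal, Cramer's rule gives
$$T_0^{-1}(K,1)=-\frac{1-s}2\,b,\qquad T_0^{-1}(K,2)=\frac{1+s}2\,b,\qquad b=\frac{(-1)^K\prod_{k\ge3}(1-s_k)}{\det T_0}.$$
As $\pi^T(e_1-e_2)=0$, we get $|f|=|b|/\theta\ge2(19/20)^{K-2}(2/3)^{K-1}\kappa_*\ge2^{-K}\kappa_*$. ∎

**Proof of Theorem 2.3.** Assumption 3 and Lemma 2.2 give $\varepsilon\le CKC_1^{-K/2}$, so (C.1) holds. Put
$$t=\Big\lceil\frac{2^{K+4}d}{\kappa_*}\Big\rceil,\qquad\lambda=\frac{dn_K}{2n},\qquad q=\Big(\frac\lambda{et}\Big)^t .$$
By Lemma 2.2, $t|f|/\mu\ge8$. Since $\kappa_*\ge20^{K-1}$, we have $t\le\lceil d/30\rceil\le n_K$. Since $s^2\kappa_*\ge20$, (2.3) gives $\lambda\le t/2$.

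*Step 1: $nq\to\infty$ in both parts.* If $t=1$, as in part 2, then $nq=dn_K/(2e)\to\infty$. If $t\ge2$, then $t\le2^{K+5}d/\kappa_*$, and (2.3) gives $et/\lambda\le C^Ks^2\kappa_*$. Lemma 2.2 gives
$$I_n\ge c\,8^{-K}(d/\kappa_*)\log(s^2\kappa_*).$$
Hence $\log(1/q)\le C^KI_n$, which is at most $\frac12\log n$ in part 1 when $C_1$ is large.

For $i\in\mathcal C_1\cup\mathcal C_2$, let $\mathcal E_i$ be the event that $i$ has exactly $t$ neighbors in $\mathcal C_K$. The number of such neighbors is Binomial$(n_K,d/(2n))$. So the events $\mathcal E_i$ are independent, with a common probability
$$q'\ge(\lambda/t)^te^{-2\lambda}\ge q .$$
For large $n$, conditioning on $\mathcal E_i$ therefore multiplies probabilities by at most $n$.

*Step 2: expansion given $\mathcal E_i$.* Fix $l\in\{1,2\}$ and $z\in\Gamma$, and put $h=(n_1/n_K)^{1/2}$. Apply Lemma C.1 to $\varphi^0$ and to $\varphi^m=(n_1/v_m)^{1/2}\mathbf 1_m$ for $1\le m\le K$. Each of these vectors satisfies
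$$\|\varphi\|_{\mathcal D}^2=n_1,\qquad\|\varphi\|_\infty\le h\mu^{-1/2},\qquad\mu^{1/2}|\varphi_i|\le1 .$$

Split $S_i$ and $Q_i^2$ according to whether $j\in\mathcal C_K$. On $\mathcal E_i$,
$$\sum_{j\in\mathcal C_K}W_{ij}=t-\lambda,\qquad\sum_{j\in\mathcal C_K}|W_{ij}|\le2t .$$
Let $\varphi_{(K)}$ be the value of $\varphi$ on $\mathcal C_K$. By (C.5), the indices in $\mathcal C_K$ contribute $(t-\lambda)\varphi_{(K)}+O(\varepsilon th\mu^{-1/2})$ to $S_i$, and $O(th\mu^{-1/2})$ to $Q_i$. The remaining contributions are independent of $\mathcal E_i$. By (C.4) and (C.5), their second moments are $O(1)$. Thus (C.6) becomes
$$\hat d_i^{1/2}(x_i-\varphi_i)=\frac{(t-\lambda)\varphi_{(K)}}{z\mu^{1/2}}+O\Big(\varepsilon+\frac{\varepsilon th}{r\mu}\Big)+\zeta,\qquad\mathbb E\big(|\zeta|\,\big|\,\mathcal E_i\big)\le\frac C{r\mu^{1/2}} .$$

Only $\varphi^K$ has a nonzero main term. By (C.8), $|a_m|\le C(n_1/v_m)^{1/2}$ and
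$$a_K=z\mu^{-1/2}[(z-T)^{-1}]_{Kl}+O(\varepsilon h\mu^{-1/2}).$$
Substitute these into (C.9). With conditional probability at least $1-n^{-6}$,
$$\Delta_i(z)=\frac{t-\lambda}\mu[(z-T)^{-1}]_{Kl}+O\Big(K\varepsilon+\frac{K\varepsilon th}{r\mu}\Big)+\zeta',$$
where $\mathbb E(|\zeta'|\mid\mathcal E_i)\le CK/(r\mu^{1/2})=O((\log n)^{-1/2})$.

Lemma 2.2 gives $h/r\le4K\,16^K|f|$. For large $C_1$, the $O(\cdot)$ term is therefore at most $(1+t|f|/\mu)/200$. The average of $(z-T)^{-1}$ over $\Gamma$ is $-T^{-1}$.

Let $\chi=\mathbf 1_1-\mathbf 1_2$. Using (C.3) and subtracting the cases $l=1$ and $l=2$, we find that, conditionally on $\mathcal E_i$,
$$\Big|[\hat H\chi]_i-\chi_i-\frac{(t-\lambda)f}\mu\Big|\le\frac1{100}\Big(1+\frac{t|f|}\mu\Big)+o_{\mathbb P}(1).$$
Choose $k\in\{1,2\}$ so that $\chi_if<0$ on $\mathcal C_k$, and let
$$\mathcal F=\{i\in\mathcal C_k:\chi_i[\hat H\chi]_i\le-2\}.$$
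Since $t-\lambda\ge t/2$ and $t|f|/\mu\ge8$, we have $\mathbb P(i\notin\mathcal F\mid\mathcal E_i)\to0$ uniformly over $i\in\mathcal C_k$.

The number of $i\in\mathcal C_k$ for which $\mathcal E_i$ occurs is $(1+o_{\mathbb P}(1))n_1q'$. By Markov's inequality, only $o_{\mathbb P}(n_1q')$ of these lie outside $\mathcal F$. Hence $|\mathcal F|\ge nq/6$ with probability tending to one.

*Step 3: stable partitions.* We take $k=1$, the other case being identical. Suppose that a stable partition $(\hat{\mathcal C}_l)$ mislabels $m<|\mathcal F|/(16K)$ nodes. Since $\sum_i\|\hat u_i\|^2=K$, at least half of the nodes in $\mathcal F$ have $\|\hat u_i\|^2\le2K/|\mathcal F|$. One such node $i$ lies in $\hat{\mathcal C}_1$.

For $l=1,2$, let $\hat\alpha_l$ and $\alpha_l$ be the means of the rows of $\hat U$ over $\hat{\mathcal C}_l$ and $\mathcal C_l$. Then
$$\|\hat\alpha_l-\alpha_l\|^2\le\frac{|\hat{\mathcal C}_l\triangle\mathcal C_l|}{|\hat{\mathcal C}_l|\,n_1}\le\frac{2m}{n_1^2},\qquad\|\hat\alpha_l\|^2\le\frac1{|\hat{\mathcal C}_l|}\le\frac2{n_1}.$$
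Stability gives $n_1\langle\hat u_i,\hat\alpha_1-\hat\alpha_2\rangle\ge-n_1\|\hat\alpha_2\|^2/2\ge-1$. On the other hand,
$$n_1\langle\hat u_i,\hat\alpha_1-\hat\alpha_2\rangle\le[\hat H\chi]_i+4(mK/|\mathcal F|)^{1/2}<-1 .$$
This is a contradiction. So every stable partition mislabels at least $nq/(96K)>0$ nodes. This proves part 1, and part 2 follows from $nq=dn_K/(2e)$. ∎

**Proof of Corollary 2.1.** Recall that $I_n$ decreases in $\kappa$. For $K\le3$ we have $\kappa\le\sigma^{-2}$, so $I_n\ge\mu\sigma^2\log2$. For $K\ge4$ we have $\kappa\le\sigma^{-(K-1)}$, so $I_n\ge\mu\sigma^{K-1}\log(1+1/\sigma)$. This proves part 1.

For part 2, take all $s_k=s$ and $d=b\,s^{-(K-1)}\log n/\log(1/s)$, with $b=C_1^{-K}/(2K)$. Lemma 2.2 gives
$$I_n\le(2d/\kappa_*)\log(1+\kappa_*s^2)\le C_1^{-K}\log n .$$
Assumption 3 holds when $s\le c_K$. The model exists for large $n$, because $(s\kappa_*)^2d\le s^{-(3K-5)}\log n=o(n)$. Theorem 2.3(1) now applies.

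For $K\le5$, (1.1) implies (1.2) after adjusting the constant. For $K\ge6$, letting $s\to0$ in part 2 gives failure with $\mu\sigma^4/\log n\to\infty$. ∎

**Proof of Corollary 2.2.** A diagonal matrix conjugates $T$ to a symmetric matrix, and the entries of $B^\tau$ are at most 2. Hence
$$\sigma^2\le[T^2]_{kk}\le\max_lT_{lk}\le2n_k/\mu .$$
It follows that $\kappa\sigma^2\le(2n/\mu)^{1/2}$. Since $\mu\le2n$, this gives $I_n\ge c\mu^{3/2}\sigma^2n^{-1/2}$ and proves part 1.

For part 2, let all $s_k$ equal a small constant $s=s(\delta)$, and take
$$K-1=\Big\lfloor\frac{(1/3-\delta/2)\log n}{\log(1/s)}\Big\rfloor,\qquad d=2^{-K-4}\kappa_* .$$
Then $\kappa_*\asymp n^{1/3-\delta/2}$. If $s$ is small enough, each of the finitely many factors $C^K$ above is at most $n^{\delta/4}$ for large $n$. So the model exists, Assumption 3 holds, and $d\ge n^{1/3-\delta}$. By Theorem 2.3(2) and (2.3), at least $C^{-K}n/\kappa_*\ge n^{2/3}$ nodes are mislabelled with probability tending to one. ∎

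## Appendix B. Proofs of the results in Section 3

**Proof of Theorem 3.1.** Here $I_n=d\log2$, so K-means succeeds by Theorem 2.2.

Work on $\Omega$. The vectors $D^{1/2}\mathbf 1_1$ and $D^{1/2}\mathbf 1_2$ are eigenvectors of $L$ with eigenvalue 1, and they span its leading eigenspace. After an orthogonal transformation, $\hat u_i=x_ie_k$ for $i\in\mathcal C_k$, where
$$x_i=\Big(\hat d_i\Big/\sum_{j\in\mathcal C_k}\hat d_j\Big)^{1/2}.$$
Let $a$ be a median of $(x_i)_{i\in\mathcal C_1}$, so that $a\le2n_1^{-1/2}$. Any centers that induce the true partition cost at least $M=\sum_{i\in\mathcal C_1}|x_i-a|$.

We have $d\to\infty$ and $d/n_1\to0$, and two degrees share only one edge variable. Hence any two of the variables $(\hat d_i-d)/d^{1/2}$, $i\in\mathcal C_1$, converge jointly to independent standard normals. Their empirical distribution therefore converges in probability to the standard normal law.

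With probability tending to one, then, every median degree in $\mathcal C_1$ is at least $d-d^{1/2}/2$, and at least $n_1/10$ nodes of $\mathcal C_1$ have degree at most $d-d^{1/2}$. These nodes satisfy $x_i\le a-b$, where $b=(32n_1d)^{-1/2}$.

Now use the centers $ae_1$ and $(a-b)e_1$. Community $\mathcal C_1$ costs at most $M-n_1b/10$. Community $\mathcal C_2$ costs at most $\sum_{i\in\mathcal C_2}x_i+n_2a\le3n_2^{1/2}$. The total is less than $M$ when $n_2\le cn/d$. ∎

**Proof of Theorem 3.2.** Condition (C.1) holds. Fix $i\in\mathcal C_k$. Deleting node $i$ changes each degree by at most 2, and row $i$ of $\mathcal L$ has norm at most $(2/\mu)^{1/2}$. So on $\Omega$,
$$\max_{j\ne i}|\hat d_j'/d_j-1|\le2\gamma,\qquad\|L'-\mathcal L\|\le C\gamma .$$
These two properties do not involve row $i$ of $A$. Condition on the rest of the graph and assume that they hold. Then $h\asymp C_2/(\sigma^2\mu^{1/2})$. As in (C.2), the projection $H'=U'U'^T$ satisfies $\|H'-H\|\le C\varepsilon$.

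*The preliminary partition.* Let $\Pi$ be the projection for the partition $(\hat{\mathcal C}_l)$. Its K-means cost is $\frac12\|H'-\Pi\|_F^2$, so
$$\|\Pi-H\|\le C\|H'-H\|_F\le\eta:=CK^{1/2}\varepsilon .$$
For a part $\hat{\mathcal C}$, put $p_m=|\hat{\mathcal C}\cap\mathcal C_m|/n_m$. Then
$$\sum_mn_mp_m(1-p_m)=\|(\Pi-H)\mathbf 1_{\hat{\mathcal C}}\|^2\le\eta^2|\hat{\mathcal C}| .$$
Thus $\hat{\mathcal C}$ differs in at most $2\eta^2|\hat{\mathcal C}|$ nodes from the union of the communities with $p_m>1/2$. These $K$ unions are nonempty and disjoint, so each is a single community. After relabelling,
$$|\hat{\mathcal C}_l\triangle\mathcal C_l|\le4\eta^2n_l\le n_l/10 .$$

*The scores.* Fix $l$, write $\omega=\omega_{kl}$, and set $w_i=0$. The vector $u=U'\Sigma'^{-1}U'^T\mathbf 1_{\hat{\mathcal C}_l}$ satisfies
$$\|u\|\le Cn_l^{1/2}/\sigma,\qquad L'u=H'\mathbf 1_{\hat{\mathcal C}_l},\qquad\|\mathcal D^{1/2}w-u\|\le C\gamma\|u\| .$$
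It follows that $\|\mathcal L\mathcal D^{1/2}w-\mathbf 1_l\|\le C\eta n_l^{1/2}$. The vector inside this norm is constant on $\mathcal C_k$. Therefore
$$\big|d_i^{-1/2}[P_\tau w]_i-\mathbf 1\{k=l\}\big|\le C\eta\omega .$$

By (C.4), $\sum_j[P_\tau]_{ij}w_j^2\le C\omega^2/\sigma^2$. Since $|w_j-\tilde w_j|\le w_j^2/h$, clipping changes $d_i^{-1/2}[P_\tau w]_i$ by at most $C\omega^2/C_2$. Bernstein's inequality gives, with probability at least $1-n^{-10}$,
$$d_i^{-1/2}\Big|\sum_{j\ne i}W_{ij}\tilde w_j\Big|\le C\omega\Big(\frac{\log n}{\mu\sigma^2}\Big)^{1/2}+CC_2\frac{\log n}{\mu\sigma^2}.$$
Choose $C_2$ large and then $C_0$ large. Since $\hat d_i/d_i=1+O(\gamma)$ on $\Omega$, we obtain $|Y_l-\mathbf 1\{k=l\}|\le\omega^2/10$.

The criterion in step 4 is then at least $0.7/n_k$ for $l=k$ and at most $0.3/n_k$ otherwise. So $|\mathcal S_i\triangle\mathcal C_k|\le n_k/10$. By a union bound, this holds for all $i$ with probability at least $1-n^{-2}$.

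If $i,j\in\mathcal C_k$, then $|\mathcal S_i\cap\mathcal S_j|\ge0.8n_k$. If $i\in\mathcal C_k$ and $j\in\mathcal C_l$ with $l\ne k$, then $|\mathcal S_i\cap\mathcal S_j|\le0.2\max(n_k,n_l)$. The final rule therefore returns the true partition. ∎

## Appendix C. Some technical lemmas

We use three standard inequalities for independent centered summands $Y_j$.

- *Bernstein* (Tropp, 2012). If the $Y_j$ are symmetric $m\times m$ matrices with $\|Y_j\|\le h$ and $\|\sum\mathbb EY_j^2\|\le\nu$, then
$$\mathbb P\Big(\Big\|\sum Y_j\Big\|>u\Big)\le2m\exp\Big\{-\frac{u^2}{2\nu+2hu/3}\Big\}.$$
- *Bennett* (1962). If the $Y_j$ are real with $|Y_j|\le h$ and $\sum\mathbb EY_j^2\le\nu$, then
$$\mathbb P\Big(\Big|\sum Y_j\Big|>u\Big)\le2\exp\Big\{-\frac u{2h}\log\Big(1+\frac{uh}\nu\Big)\Big\}.$$
- *Rosenthal's inequality in the form of Pinelis* (1994, Theorem 4.1). If the $Y_j$ are complex and $p\ge2$, then
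$$\Big\|\sum Y_j\Big\|_{L^p}\le Cp^{1/2}\Big(\sum\mathbb E|Y_j|^2\Big)^{1/2}+Cp\Big(\sum\mathbb E|Y_j|^p\Big)^{1/p}.$$

Let $W=A-P$ and $\xi_i=\hat d_i/d_i-1=d_i^{-1}\sum_jW_{ij}$. For a large absolute constant $C_3$, put
$$\gamma=C_3\Big(\frac{\log n}\mu\Big)^{1/2},\qquad r=\frac\sigma{4K},\qquad\varepsilon=\frac\gamma r,\qquad\Gamma=\{z\in\mathbb C:|z|=r\}.$$
Throughout this appendix, Assumption 1 holds and
$$K^2\varepsilon\le c\quad\text{for a sufficiently small absolute constant }c.\tag{C.1}$$
Since $\mu\le2n$, this forces $n$ to be large.

Let $\Omega$ be the event that $\|\mathcal D^{-1/2}W\mathcal D^{-1/2}\|\le\gamma$ and $\max_i|\xi_i|\le\gamma$. The diagonal of $W$ contributes at most $1/\mu$ to either quantity. Bernstein's inequality with $h=\nu=1/\mu$ handles the rest and gives $\mathbb P(\Omega)\ge1-n^{-10}$.

On $\Omega$ we have $\|L-\mathcal L\|\le4\gamma\le r/2$. So $\Gamma$ encloses all but the $K$ leading eigenvalues of $L$ and of $\mathcal L$, and both resolvents have norm at most $2/r$ on $\Gamma$. The contour formula for spectral projections and the resolvent identity give
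$$\|\hat H-H\|\le16\varepsilon .\tag{C.2}$$
For fixed $l$, the contour formula also gives
$$(\hat H-H)\mathbf 1_l=-\operatorname*{ave}_{z\in\Gamma}\Delta(z),\qquad\Delta(z)=z\big[(z-L)^{-1}-(z-\mathcal L)^{-1}\big]\mathbf 1_l .\tag{C.3}$$

*Remark.* On $\Omega$ we have $|\Delta_i(z)|\le4n^{1/2}$. Suppose that an estimate for $\Delta_i(z)$ fails with probability at most $p_0$ for each fixed $z$. By Fubini's theorem, the contribution of the exceptional $z$ to the average has expectation at most $4n^{1/2}p_0$ on $\Omega$.

Write $\|x\|_{\mathcal D}^2=\sum_jd_j|x_j|^2$ for vectors indexed by nodes, and $\|a\|_v^2=\sum_mv_m|a_m|^2$ on $\mathbb C^K$. For $i\in\mathcal C_k$ we have $P_{ij}\le[P_\tau]_{ij}\le d_j/n_k$. Hence
$$\sum_jP_{ij}|x_j|^2\le\sum_j[P_\tau]_{ij}|x_j|^2\le\|x\|_{\mathcal D}^2/n_k .\tag{C.4}$$

**Lemma C.1.** *Fix $z\in\Gamma$ and a nonrandom $\varphi\in\mathbb R^n$, and let $\psi(u)\equiv1$ or $\psi(u)=(1+u)^{1/2}$. On $\Omega$, let $x$ solve*
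$$(D-W/z)\,x=\big(d_j\varphi_j\psi(\xi_j)\big)_{j\le n}.$$
*For each $i$ there is a random vector $x^{(i)}=(x^{(i)}_j)_{j\ne i}$, independent of row $i$ of $A$, with*
$$\max_{j\ne i}|x^{(i)}_j-\varphi_j|\le C\varepsilon\|\varphi\|_\infty,\qquad\|x^{(i)}\|_{\mathcal D}\le2\|\varphi\|_{\mathcal D},\tag{C.5}$$
*such that the following holds. With probability at least $1-n^{-9}$, the event $\Omega$ occurs, $\|x-\varphi\|_\infty\le C\varepsilon\|\varphi\|_\infty$, and for all $i$,*
$$\hat d_i^{1/2}(x_i-\varphi_i)=\frac{S_i}{zd_i^{1/2}}+O\Big(\varepsilon d_i^{1/2}|\varphi_i|+\frac{\varepsilon(|S_i|+Q_i)}{r\mu^{1/2}}\Big),\tag{C.6}$$
*where*
$$S_i=\sum_{j\ne i}W_{ij}x_j^{(i)},\qquad Q_i^2=\sum_{j\ne i}W_{ij}^2\big(|\varphi_j|+|x_j^{(i)}|\big)^2 .$$

*Proof.* We may assume that $\|\varphi\|_\infty=1$. For a set $V$ of nodes, a subscript $V$ denotes a principal submatrix. For $j\in V$, let $\xi_j^V$ be $d_j^{-1}\sum_{j'\in V}W_{jj'}$ clipped to $[-\gamma,\gamma]$. Define
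$$M_V=\mathcal D_V\operatorname{diag}(1+\xi^V)-W_V/z,\qquad b_j^V=d_j\varphi_j\psi(\xi_j^V),$$
$$\Omega_V=\{\|\mathcal D_V^{-1/2}W_V\mathcal D_V^{-1/2}\|\le\gamma\}.$$
On $\Omega_V$, the matrix $\mathcal D_V^{-1/2}M_V\mathcal D_V^{-1/2}$ and all its principal submatrices are within $2\varepsilon$ of the identity.

Let $x^V=M_V^{-1}b^V$ on $\Omega_V$, and $x^V=0$ otherwise. Then $x^V$ depends only on $W_V$, and $\|x^V\|_{\mathcal D}\le2\|\varphi\|_{\mathcal D}$. When $V$ contains all nodes, $x^V=x$ on $\Omega$.

*Removing one node.* Fix $i\in V$. Put $V'=V\setminus\{i\}$, $x'=x^{V'}$, $w=(W_{ij})_{j\in V'}$ and $\beta_j=|\varphi_j|+|x_j'|$. Note that $\Omega_V\subset\Omega_{V'}$. Let $\tilde M$ and $\tilde b$ be the restrictions of $M_V$ and $b^V$ to $V'$. On $\Omega_V$, Schur's formula gives
$$x_i^V=[M_V^{-1}]_{ii}\big(b_i^V+z^{-1}w^T\tilde M^{-1}\tilde b\big),\qquad d_i[M_V^{-1}]_{ii}=1+O(\varepsilon).$$
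Moreover,
$$\tilde M^{-1}\tilde b=x'+\tilde M^{-1}y,\qquad y=(\tilde b-b^{V'})-(\tilde M-M_{V'})x' .$$

The matrix $\tilde M-M_{V'}$ is diagonal. Clipping and $\psi$ are both 1-Lipschitz, so $|y_j|\le|w_j|\beta_j$. Also $\|\mathcal D_{V'}^{-1/2}w\|\le\gamma d_i^{1/2}$ on $\Omega_V$. Put $S=w^Tx'$ and $Q^2=\sum_jw_j^2\beta_j^2$. Then $|w^T\tilde M^{-1}y|\le2\gamma(d_i/\mu)^{1/2}Q$, and so on $\Omega_V$,
$$x_i^V=(1+O(\varepsilon))\Big[\varphi_i\psi(\xi_i^V)+\frac S{zd_i}+O\Big(\frac{\varepsilon Q}{(d_i\mu)^{1/2}}\Big)\Big].\tag{C.7}$$

*Induction on $|V|$.* Let $p=\log n$. We claim that, for an absolute constant $C_*$,
$$\|(x_i^V-\varphi_i)\mathbf 1_{\Omega_V}\|_{L^p}\le C_*\varepsilon\le1\quad\text{for all }V\text{ and }i\in V .$$
Assume the claim for $V'$; it is vacuous if $V'$ is empty. Then $\|\beta_j\|_{L^p}\le3$ for $j\in V'$.

The vector $w$ is independent of $x'$, and $\mathbb E|w_j|^p\le\mathbb Ew_j^2\le P_{ij}$. By Jensen's inequality, $\|Q\|_{L^p}\le\|\sum_j\pm w_j\beta_j\|_{L^p}$ for independent uniform signs. Apply the Rosenthal–Pinelis inequality conditionally on $x'$, and then Minkowski's inequality. This gives
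$$\|S\|_{L^p}+\|Q\|_{L^p}\le Cp^{1/2}\Big\|\sum_jP_{ij}\beta_j^2\Big\|_{L^{p/2}}^{1/2}+Cp\Big(\sum_jP_{ij}\,\mathbb E\beta_j^p\Big)^{1/p}\le C(d_i\log n)^{1/2},$$
where the last step uses $\log n\le d_i\le2n$.

Inserting this into (C.7) bounds the $L^p$ norm in the claim by $C\varepsilon$, with $C$ independent of $C_*$. Take $C_*$ to be this constant. Then $C_*\varepsilon\le1$ by (C.1), and the induction closes.

By Markov's inequality, each $|x_j^V-\varphi_j|\mathbf 1_{\Omega_V}$ exceeds $e^{12}C_*\varepsilon$ with probability at most $n^{-12}$. Take a union bound over all $j$ and all $V$ that omit at most one node.

Finally, let $V$ omit only $i$. Set $x^{(i)}=x^V$ if this vector satisfies (C.5) with $C=e^{12}C_*$, and $x^{(i)}=(\varphi_j)_{j\ne i}$ otherwise. On the event just constructed, intersected with $\Omega$, the first case always occurs. There (C.7) for the full node set gives (C.6). ∎

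For the next lemma, fix $l$ and $z\in\Gamma$, and put $\varphi^0=d_{(l)}^{-1/2}\mathbf 1_l$. On $\Omega$ define
$$y=(D-W/z)^{-1}D^{1/2}\mathbf 1_l,\qquad X=(D-W/z)^{-1}\mathcal DZ .$$
Thus $y$ is the solution in Lemma C.1 for $\varphi^0$ and $\psi(u)=(1+u)^{1/2}$. The $m$-th column of $X$ is the solution for $\mathbf 1_m$ and $\psi\equiv1$. Let
$$a^\circ=d_{(l)}^{-1/2}\big[z(z-T)^{-1}-I\big]e_l .$$

**Lemma C.2.** *With probability at least $1-n^{-7}$, the conclusions of Lemma C.1 hold for $y$ and for all columns of $X$, and there is $a\in\mathbb C^K$ with*
$$\|a\|_\infty\le\frac{C\sigma}{|\det T|\,d_{(l)}^{1/2}},\qquad\|a\|_v\le Cn_l^{1/2},\qquad\|a-a^\circ\|_v\le C\varepsilon n_l^{1/2},\tag{C.8}$$
*such that for all $k$ and $i\in\mathcal C_k$,*
$$\Delta_i(z)=\hat d_i^{1/2}\Big[y_i-\varphi_i^0+\sum_m(X_{im}-Z_{im})a_m\Big]+O\big(\varepsilon(n_l/n_k)^{1/2}\big).\tag{C.9}$$

*Proof.* Work on the intersection of the $K+1$ events from Lemma C.1. A bar denotes the vector of community averages, taken columnwise for matrices.

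Write $(z-L)^{-1}\mathbf 1_l=D^{1/2}g$. Then $(zD-W-P_\tau)g=D^{1/2}\mathbf 1_l$, and $P_\tau g=\mathcal DZT\bar g$. With $a=T\bar g$, this gives
$$zg=y+Xa,\qquad(z-\bar XT)\bar g=\bar y,\qquad a=\bar X^{-1}(z\bar g-\bar y).\tag{C.10}$$
In the same way, $(z-\mathcal L)^{-1}\mathbf 1_l=\mathcal D^{1/2}Zg^\circ$, where $g^\circ=(z-T)^{-1}\bar\varphi^0$ and $zg^\circ=\bar\varphi^0+a^\circ$.

*Bounds in $\|\cdot\|_v$.* Averaging is a contraction from $\|\cdot\|_{\mathcal D}$ to $\|\cdot\|_v$. On $\Omega$, the matrix $\mathcal D^{1/2}(D-W/z)^{-1}\mathcal D^{1/2}$ is within $4\varepsilon$ of the identity. Hence
$$\|\bar X-I\|_v\le4\varepsilon,\qquad\|\bar y-\bar\varphi^0\|_v\le C\varepsilon n_l^{1/2},\qquad\|\bar\varphi^0\|_v=n_l^{1/2}.$$
In particular, $\bar X$ is invertible.

The matrix $T$ is self-adjoint for this norm, so $\|T^{-1}\|_v=1/\sigma$. Thus $z-T$ and $z\bar X^{-1}-T$ have inverses of norm at most $2/\sigma$. Since $\bar g=(z\bar X^{-1}-T)^{-1}\bar X^{-1}\bar y$, the resolvent identity gives $\|\bar g-g^\circ\|_v\le C\varepsilon n_l^{1/2}/\sigma$. The last two bounds in (C.8) now follow from (C.10).

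*The determinant bound.* We have $z-\bar XT=-\bar XT(I-zT^{-1}\bar X^{-1})$ and $\|zT^{-1}\bar X^{-1}\|_v\le1/(2K)$. Therefore
$$|\det(z-\bar XT)|\ge(1-4\varepsilon)^K\Big(1-\frac1{2K}\Big)^K|\det T|\ge\frac{|\det T|}4 .$$

By Lemma C.1, every entry of $\bar X-I$ is $O(\varepsilon)$. As $T$ is stochastic, each row of $z-\bar XT$ has $\ell_1$ norm at most $r+1+CK\varepsilon\le1+1/K$. All minors of $z-\bar XT$ are therefore at most $e$ in modulus. By Cramer's rule, every entry of its inverse is at most $4e/|\det T|$ in modulus.

Lemma C.1 also gives $\|\bar y\|_1\le2d_{(l)}^{-1/2}$, and $\bar X^{-1}$ has norm at most 2 on $\ell_\infty$. So (C.10) yields
$$\|a\|_\infty\le C\Big(\frac r{|\det T|}+1\Big)d_{(l)}^{-1/2}.$$
Since $r\le\sigma$ and $|\det T|\le\sigma$, this proves the first bound in (C.8).

*The expansion.* For $i\in\mathcal C_k$, (C.10) gives
$$\Delta_i(z)=\hat d_i^{1/2}\big[y_i-\varphi_i^0+[(X-Z)a]_i\big]+\hat d_i^{1/2}(a_k-a_k^\circ)+(\hat d_i^{1/2}-d_i^{1/2})\,zg_k^\circ .$$
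We have $|a_k-a_k^\circ|\le C\varepsilon(n_l/v_k)^{1/2}$ and $|zg_k^\circ|\le(n_l/v_k)^{1/2}$. So the last two terms are $O(\varepsilon(n_l/n_k)^{1/2})$, which proves (C.9). ∎

## References

Abbe, E., Bandeira, A. S., Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62.

Abbe, E., Fan, J., Wang, K., Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57.

Bhaskara, A., Jha, A. V., Kapralov, M., Manoj, N. S., Mazzali, D., Wrzos-Kaminska, W. (2024). On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315.

Del Pia, A., Ma, M. (2021). K-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547.

Deng, S., Ling, S., Strohmer, T. (2021). Strong consistency, graph Laplacians, and the stochastic block model. *J. Mach. Learn. Res.* 22.

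Gao, C., Ma, Z., Zhang, A. Y., Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.

Holland, P. W., Laskey, K. B., Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.

Joseph, A., Yu, B. (2016). Impact of regularization on spectral clustering. *Ann. Statist.* 44.

Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R., Wu, A. Y. (2004). A local search approximation algorithm for k-means clustering. *Comput. Geom.* 28.

Lei, J., Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Lei, L. (2019). Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798.

Li, X., Li, Y., Ling, S., Strohmer, T., Wei, K. (2020). When do birds of a feather flock together? k-means, proximity, and conic programming. *Math. Program.* 179.

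Liu, F., Wang, K., Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Mukherjee, C. S., Peng, P., Zhang, J. (2023). Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. *NeurIPS*. arXiv:2202.08522.

Peng, J., Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.* 18.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Rohe, K., Chatterjee, S., Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* 39.

Schäffer, J. J. (1970). Norms and determinants of linear mappings. *Math. Z.* 118.

Su, L., Wang, W., Zhang, Y. (2020). Strong consistency of spectral clustering for stochastic block models. *IEEE Trans. Inform. Theory* 66. arXiv:1710.06191.

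Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Zhang, A. Y. (2024). Fundamental limits of spectral clustering in stochastic block models. *IEEE Trans. Inform. Theory* 70. arXiv:2301.09289.
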